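\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newenvironment{example}[1][Example]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bTh}{\mathbf{\Theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\XB}{\mathcal{X}\otimes\bb}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf The price of symmetry in low rank effects models for undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized linear models with low rank effects are fitted to directed and undirected networks by the same criterion, in the expectation that symmetric data will produce a symmetric estimate. We show that a symmetric maximizer of the likelihood is guaranteed only for Gaussian edges, and we find the exact cost of requiring one. Suppose that the variances under a fit of rank $s$ are within a factor $\kappa$ of the largest variance in the family. Then for $s\le t\le 2s$ there is a symmetric fit of rank $t$ whose deviance is larger by at most the factor $\max\{1,(\kappa+1)(1-t/(2s))\}$, and the same holds for the Kullback--Leibler error. Thus symmetry costs a factor $(\kappa+1)/2$ in error or a factor $2\kappa/(\kappa+1)$ in rank. The error bound is sharp for logistic block models at every $s$, $t$ and $\kappa>1$. For two communities with weak effects we determine the loss from symmetry in closed form. We also construct networks that are fitted perfectly at rank $d+2$, but by no symmetric matrix of rank less than $2d$.
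\end{abstract}

\section{Introduction}
Many networks record relations that have no direction, such as friendship, coauthorship, or the binding of two proteins. Their adjacency matrices are symmetric, and usually so are their edge covariates. Latent space models build this symmetry into the parameters by giving each node a single position \citep{Hoff2002,Hoff2007,Ma2020}. Methods that come from matrix completion and logistic factorization treat rows and columns separately, and so give each node two positions \citep{Davenport2014,Chanpuriya2020}.

The low rank effects model of \citet{Wu2017} is of the second kind. Its linear predictor is the sum of a covariate term and a matrix of effects, and it is fitted by maximum likelihood under constraints on the rank and the nuclear norm of that matrix. In their Section 2.3, the authors state that undirected networks need no separate treatment, because symmetric inputs lead to symmetric estimates. For a convex feasible set, one can indeed average a maximizer with its transpose. Under a rank constraint the average need not be feasible. We therefore ask whether the estimate is in fact symmetric, and if not, how much is lost by forcing it to be.

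For Gaussian edges nothing is lost, by the Eckart--Young theorem. Otherwise we know of only general-purpose bounds. Averaging with the transpose gives a symmetric fit that is at least as good at twice the rank; \citet{Chanpuriya2023} pass from asymmetric to symmetric embeddings in this way. If the loss has condition number $\kappa$, as in weighted low rank approximation \citep{Srebro2003}, then truncating the saturated fit loses at most a factor $\kappa$ at the same rank. Guarantees for iterative thresholding \citep{Liu2020} match a fit of rank $s$ at a rank of order $\kappa s$. None of these bounds says whether any loss occurs.

Related effects are known in other settings. \citet{Chlon2026} show that a rank budget can break a group symmetry under squared error, when the budget splits a block of tied eigenvalues. That mechanism gives no strict gain for transposition. For sign patterns with prescribed zeros, the symmetric minimum rank can exceed the unrestricted one, because the pattern can force both positive and negative eigenvalues \citep{Hall2001}. Our lower bounds use this inertia idea.

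Here we give the sharp trade-off between rank and error. The factor $\kappa$ improves to $(\kappa+1)/2$, the rank $2s$ improves to $\lceil 2\kappa s/(\kappa+1)\rceil$, and the worst case between these two points is linear in the rank. The upper bound is achieved by symmetrizing the fit and taking one projected gradient step. Its proof rests on an inequality that bounds the skew-symmetric part of a low rank matrix from below, by pairing the positive and negative eigenvalues of its symmetric part in opposite orders. The same inequality solves the extremal examples exactly. In them, one community is homophilous, another is heterophilous, and an asymmetric fit uses the same latent dimension for both.

Section \ref{sec_model} defines the two estimators. Section \ref{sec_theory} gives the upper bound, and Section \ref{sec_synth} gives the networks that attain it and the characterization of the Gaussian family. Section \ref{sec_disc} discusses consequences and open questions. Proofs are collected in the Appendix.

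\section{Low rank effects for undirected networks}\label{sec_model}
We observe a symmetric $n\times n$ adjacency matrix $\M A$ and symmetric covariate matrices $\M X_1,\dots,\M X_m$, and write $\XB=\sum_k\beta_k\M X_k$. The case $m=0$ is allowed. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order.

\subsection{The model}
Edges follow a nondegenerate exponential family with density proportional to $\exp\{\eta a-b(\eta)\}$, where $b$ is finite on $\mathbb R$. The mean is $b'(\eta)$ and the variance is $b''(\eta)>0$. Examples are the logistic, binomial, Poisson and Gaussian models. A matrix of effects $\bXi$ and coefficients $\bb$ give the linear predictor $\be=\bXi+\XB$ and the fitted mean matrix $b'(\be)$. As in \citet{Wu2017}, the log-likelihood is summed over ordered pairs,
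\[
\ell(\bXi,\bb)=\sum_{ij}\{A_{ij}\eta_{ij}-b(\eta_{ij})\}.
\]
Let $b^*$ be the convex conjugate of $b$. For a symmetric matrix $\M Y$ with all $b^*(Y_{ij})$ finite, define
\[
F_{\M Y}(\bXi,\bb)=\sum_{ij}\{b(\eta_{ij})-Y_{ij}\eta_{ij}+b^*(Y_{ij})\}\ \ge 0 .
\]
Then $F_{\M A}$ is half the deviance, and equals $-\ell$ up to a constant. If $\M P=\mathbb E[\M A]$, then $n^{-2}F_{\M P}$ is the average Kullback--Leibler divergence from the true distribution to the fitted one. We denote it by $D_{KL}$, with either the fitted mean or the predictor as its argument.

\subsection{Estimation}
For a fixed $R\in(0,\infty]$, let $\mathcal C_s=\{\bXi:\rank(\bXi)\le s,\ \|\bXi\|_*\le R\}$. We compare the estimator of \citet{Wu2017},
\begin{align}
(\widehat\bTh_s,\widehat\bb)\in\operatorname*{arg\,max}_{\bXi\in\mathcal C_s,\ \bb}\ \ell(\bXi,\bb), \label{free}
\end{align}
with its symmetric counterpart
\begin{align}
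(\check\bTh_t,\check\bb)\in\operatorname*{arg\,max}_{\bXi\in\mathcal C_t,\ \bXi=\bXi^\top,\ \bb}\ \ell(\bXi,\bb). \label{sym}
\end{align}
The fitted means are $\widehat{\M P}_s$ and $\check{\M P}_t$. Problem \eqref{sym} allows eigenvalues of both signs, as does the eigenmodel of \citet{Hoff2007}.

Both problems can be approached by projected gradient ascent. The projection $\mathcal P_{(R,t)}$ keeps the $t$ largest singular values and soft-thresholds them by the least amount that makes their sum at most $R$. By Mirsky's inequality, it returns a nearest point of $\mathcal C_t$ in Frobenius norm. For a symmetric argument we compute it from an eigendecomposition, so that the result is symmetric.

A small example shows why \eqref{free} and \eqref{sym} can differ. Locally the likelihood is a least squares criterion whose weights are the variances. Consider approximating $\operatorname{diag}(1,-1)$ at rank one, with weight $1$ on the diagonal and $1/\kappa<1$ off it. A symmetric matrix of rank one cannot have diagonal entries of opposite signs, so its loss is at least $1$. The rank one matrix
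\[
\frac{\kappa}{\kappa+1}\begin{pmatrix}1&1\\-1&-1\end{pmatrix}
\]
has loss $2/(\kappa+1)$. We show next that this is the worst case, in every dimension and at every rank.

\section{Theoretical properties}\label{sec_theory}
For $\kappa\ge1$ and integers $1\le s\le t\le2s$, let
\[
\Gamma=\Gamma(\kappa,s,t)=\max\Big\{1,\ (\kappa+1)\Big(1-\frac{t}{2s}\Big)\Big\}.
\]
Our first result is deterministic.

\begin{theorem}\label{thm_upper}
Suppose that $b''\le v$ on $\mathbb R$. Let $\bXi\in\mathcal C_s$ and $\be=\bXi+\XB$, and suppose that $b''\ge v/\kappa$ between $\eta_{ij}$ and $\eta_{ji}$ for all $i,j$. Put $\M S=(\bXi+\bXi^\top)/2$ and
\[
\bXi^+=\mathcal P_{(R,t)}\Big(\M S+v^{-1}\{\M Y-b'(\M S+\XB)\}\Big).
\]
Then $\bXi^+$ is a symmetric member of $\mathcal C_t$, and
\[
F_{\M Y}(\bXi^+,\bb)\le\Gamma\,F_{\M Y}(\bXi,\bb).
\]
In particular, the factor is $(\kappa+1)/2$ when $t=s$. When $t=\lceil2\kappa s/(\kappa+1)\rceil$ and $\M Y=\M A$, we have $\ell(\bXi^+,\bb)\ge\ell(\bXi,\bb)$.
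\end{theorem}

For the logistic model $v=1/4$, and the condition says that the fitted probabilities satisfy
\begin{align}
q_{ij}(1-q_{ij})\ge\frac1{4\kappa}\quad\text{for all }i,j. \label{varcond}
\end{align}
The proof applies without change to any nonnegative loss that is invariant under transposition and has Hessian between $v/\kappa$ and $v$. This includes least squares with symmetric weights in $[1/\kappa,1]$.

To pass from fit to estimation error, we use the following assumptions, with constants that do not depend on $n$.
\begin{itemize}
\item[B1.] The $A_{ij}$, $i\le j$, are independent draws from the family, with bounded natural parameters.
\item[B2.] The covariates are bounded, $m$ is fixed, and $\|\XB\|_F\ge cn\|\bb\|_2$ for some $c>0$ and all $\bb$.
\item[B3.] $R=O(n)$.
\end{itemize}
The true parameters need not have any low rank structure.

\begin{corollary}\label{cor_est}
In the logistic model under B1--B3,
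\[
D_{KL}(\check{\M P}_t)\le\Gamma\,\inf_{\M Q}D_{KL}(\M Q)+O_P(n^{-1/2}),
\]
where the infimum is over all $\M Q=b'(\bXi+\XB)$ with $\bXi\in\mathcal C_s$ that satisfy \eqref{varcond}.
\end{corollary}

In particular, the bound holds with $\M Q=\widehat{\M P}_s$ whenever that estimate satisfies \eqref{varcond}.

\section{Results on synthetic networks}\label{sec_synth}
We now analyze two families of networks. The first shows that the constant $\Gamma$ is exact. The second shows that the rank can nearly double even if only the signs of the predictor matter.

\subsection{Networks with two communities}
In this subsection $b''$ need not be bounded. Fix $\eta_0,\eta_1$ with $|\eta_0|\ne|\eta_1|$ and
\[
\kappa=b''(\eta_1)/b''(\eta_0)>1 .
\]
Fix $\mu_1\ge\dots\ge\mu_d\ge0$ and $\nu_1\ge\dots\ge\nu_d\ge0$. Let $\M B_1$ and $\M B_2$ be symmetric matrices of order $d+1$ that annihilate the constant vector and have these sequences as their other eigenvalues. Put $\M M=\operatorname{diag}(\M B_1,-\M B_2)$, which has order $N=2(d+1)$.

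Divide the nodes into $N$ groups of equal size, and let $g(i)$ be the group of node $i$. The first $d+1$ groups form one community and the rest form another. There is a single covariate, equal to $\eta_1$ within communities and $\eta_0$ between them. Edges are independent for $i\le j$, with natural parameters
\begin{align}
x_{ij}+\varepsilon M_{g(i)g(j)}. \label{gen}
\end{align}
We take $R=\rho n$ with $\rho>\max(|\eta_0|,|\eta_1|)$. Define
\[
T_t=\sum_{k>t}\sigma_k^2(\M M),\qquad
\Delta_s=\sum_{i=1}^s\frac{\big\{\kappa\min(\mu_i,\nu_{s+1-i})-\max(\mu_i,\nu_{s+1-i})\big\}_+^2}{\kappa^2-1}.
\]

\begin{theorem}\label{thm_two}
Let $1\le s\le d$ and $t\ge1$. Under \eqref{gen}, as $n\to\infty$, the errors $D_{KL}(\widehat{\M P}_s)$ and $D_{KL}(\check{\M P}_t)$ converge in probability to constants $u_s(\varepsilon)$ and $\check u_t(\varepsilon)$, for any choice of maximizers. With $c_0=b''(\eta_1)/(2N^2)$,
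\[
\lim_{\varepsilon\to0}\varepsilon^{-2}u_s(\varepsilon)=c_0(T_s-\Delta_s),\qquad
\lim_{\varepsilon\to0}\varepsilon^{-2}\check u_t(\varepsilon)=c_0T_t .
\]
If $\Delta_s>0$, then for each sufficiently small $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, every maximizer in \eqref{free} satisfies
\[
n^{-1}\|\widehat{\M P}_s-\widehat{\M P}_s^\top\|_F\ge c
\qquad\text{and}\qquad
\ell(\widehat\bTh_s,\widehat\bb)\ge\ell(\check\bTh_s,\check\bb)+cn^2 .
\]
The same conclusions hold if the covariate is left out of the fitted model and both rank bounds are raised by two.
\end{theorem}

To leading order in $\varepsilon$, symmetry therefore has a cost exactly when some ratio $\mu_i/\nu_{s+1-i}$ lies strictly between $1/\kappa$ and $\kappa$. No tie between eigenvalues is needed.

\begin{corollary}\label{cor_sharp}
For every $\kappa>1$ and $s\le t\le2s$, Corollary \ref{cor_est} is false with any constant smaller than $\Gamma$. If $t<2\kappa s/(\kappa+1)$, there is a logistic block model in which, with probability tending to one, a fit from $\mathcal C_s$ satisfying \eqref{varcond} exceeds the maximum in \eqref{sym} by at least $cn^2$, for some $c>0$.
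\end{corollary}

\begin{corollary}\label{cor_gauss}
For the Gaussian family with fixed variance, \eqref{free} has a symmetric maximizer whenever it has a maximizer. For every other family this fails on some symmetric data, at each $s\ge1$ with one covariate and at each $s\ge3$ with none.
\end{corollary}

\begin{example}[Binary networks with weakly connected communities.]
Let the baseline edge probability be $1/2$ within communities and $1/20$ between them, so that $\kappa=100/19$. Take $d=s$ and $\mu_i=\nu_i=1$. For small $\varepsilon$, the symmetric estimator has about $3.1$ times the error of $\widehat{\M P}_s$ at the same rank, and it needs rank about $1.68s$ to catch up. Suppose instead that the spectra decay, with $\mu_i=\nu_i=i^{-\gamma}$ and $0<\gamma\le2$. The middle pair then has ratio at most $4<\kappa$, so symmetry is broken at every rank $s\le d$.
\end{example}

\subsection{Binary networks that can be fitted perfectly}
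Logistic factorizations are also used to reproduce a network exactly \citep{Chanpuriya2020}. Then the fitted probabilities tend to $0$ and $1$, and only the signs of the predictor matter. Symmetrizing shows that twice the rank is always enough for a symmetric representation. This is best possible up to an additive constant.

\begin{theorem}\label{thm_sign}
For every $d\ge3$ there are $c_d>0$ and arbitrarily large undirected binary networks with the following two properties.
\begin{enumerate}
\item Some matrix $\bXi$ of rank at most $d+2$ has $(2A_{ij}-1)\xi_{ij}>0$ for all $i,j$.
\item Every symmetric matrix $\bXi$ of rank less than $2d$ has $(2A_{ij}-1)\xi_{ij}\le0$ for at least $c_dn^2$ pairs $i\ne j$.
\end{enumerate}
Hence, in the logistic model without covariates, the maximum in \eqref{free} with $s=d+2$ tends to $0$ as $R\to\infty$, while the maximum in \eqref{sym} with $t=2d-1$ is at most $-c_dn^2\log2$ for every $R$.
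\end{theorem}

The conclusion does not depend on whether the diagonal is included in the likelihood.

\section{Discussion}\label{sec_disc}
Outside the Gaussian family, the rank constrained estimate for an undirected network can assign two different means to the same edge. The cost of preventing this is $\Gamma$. The effect requires both homophily and heterophily in the fit. Indeed, the symmetric part of an asymmetric maximizer has strictly larger likelihood, so its rank exceeds $s$, and by Lemma \ref{lem_pair} it then has eigenvalues of both signs.

The effect is easy to miss in practice. Projected gradient ascent from a symmetric starting point stays symmetric, so it searches only the feasible set of \eqref{sym}. In the setting of Theorem \ref{thm_two} with $\Delta_s>0$ and small $\varepsilon$, it falls short of the maximum in \eqref{free} by order $n^2$ however long it runs. The ranks selected by symmetric and asymmetric methods on one network are also not directly comparable, and Theorem \ref{thm_upper} bounds the conversion between them.

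Our examples have true rank greater than the fitted rank. If the true effects lie in $\mathcal C_s$, then $D_{KL}(\widehat{\M P}_s)\to0$ under B1--B3, and any asymmetry is asymptotically negligible. We do not know whether the maximizer is then exactly symmetric with high probability. For Poisson edges the variance is unbounded. Theorem \ref{thm_two} shows that no rank below $2s$ suffices in general, but a sharp bound in terms of the fitted means remains open. Finally, the networks in Theorem \ref{thm_sign} have size exponential in $d$, and it would be interesting to know whether polynomial size is possible.

\appendix
\section{Proof of theorems}
We use three standard facts \citep{Bhatia1997}.
\begin{itemize}
\item Interlacing: if $\M S'$ is the compression of a symmetric $\M S$ to a subspace of codimension $j$, then $\lambda_{i+j}(\M S)\le\lambda_i(\M S')\le\lambda_i(\M S)$.
\item Mirsky's inequality: $\|\M U-\M V\|_F^2\ge\sum_i\{\sigma_i(\M U)-\sigma_i(\M V)\}^2$.
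\item The Hoffman--Wielandt inequality: for symmetric matrices, the same bound holds with $\lambda_i$ in place of $\sigma_i$.
\end{itemize}
For symmetric $\M S$, write $\lambda_i^\pm(\M S)=\max\{\lambda_i(\pm\M S),0\}$, with value $0$ when $i$ exceeds the order of $\M S$.

The first lemma is the pairing inequality. The majorization in its proof belongs to the family of inequalities for partitioned matrices studied by \citet{Thompson1972}; we derive the case we need directly.

\begin{lemma}\label{lem_pair}
Let $\bXi=\M S+\M K$ have rank at most $s$, with $\M S$ symmetric and $\M K$ skew-symmetric. Then $\lambda_i^\pm(\M S)=0$ for $i>s$, and
\[
\|\M K\|_F^2\ge2\sum_{i=1}^s\lambda_i^+(\M S)\,\lambda_{s+1-i}^-(\M S).
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem_pair}]
After padding with zeros, we may assume $n\ge2s$. Let $\mathcal N$ be a subspace of the kernel of $\bXi$ of dimension $n-s$. In an orthonormal basis adapted to $\mathcal N\oplus\mathcal N^\perp$,
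\[
\bXi=\begin{pmatrix}\M 0&2\M E\\ \M 0&*\end{pmatrix},\qquad
\M S=\begin{pmatrix}\M 0&\M E\\ \M E^\top&\M H\end{pmatrix},\qquad
\M K=\begin{pmatrix}\M 0&\M E\\ -\M E^\top&*\end{pmatrix},
\]
where $\M H$ is symmetric of order $s$. Hence
\begin{align}
\|\M K\|_F^2\ge2\|\M E\|_F^2=\|\M S\|_F^2-\|\M H\|_F^2. \label{KH}
\end{align}
For $1\le k\le s$, let $\M S_k$ be the compression of $\M S$ to the span of $\mathcal N$ and the first $k$ eigenvectors of $\M H$. Its quadratic form vanishes on a subspace of codimension $k$, so it has at most $k$ positive and at most $k$ negative eigenvalues. The case $k=s$ gives the first claim.

Write $\lambda_i^\pm=\lambda_i^\pm(\M S)$. By interlacing, $\lambda_i^+(\M S_k)\le\lambda_i^+$ and $\lambda_i^-(\M S_k)\ge\lambda_{i+s-k}^-$. Therefore
\[
\sum_{i=1}^k\lambda_i(\M H)=\tr\M S_k=\sum_{i=1}^k\{\lambda_i^+(\M S_k)-\lambda_i^-(\M S_k)\}\le\sum_{i=1}^k(\lambda_i^+-\lambda_{s+1-i}^-),
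\]
with equality for $k=s$. The sequence $\lambda_i^+-\lambda_{s+1-i}^-$ is nonincreasing, so it majorizes the eigenvalues of $\M H$. By convexity of the square,
\[
\|\M H\|_F^2\le\sum_{i=1}^s(\lambda_i^+-\lambda_{s+1-i}^-)^2=\|\M S\|_F^2-2\sum_{i=1}^s\lambda_i^+\lambda_{s+1-i}^- .
\]
Substituting in \eqref{KH} completes the proof.
\end{proof}

The next lemma shrinks each pair of eigenvalues and then samples the eigenvalues at random. The sampling step is the minimum variance unbiased low rank approximation of \citet{Benzing2019}.

\begin{lemma}\label{lem_round}
Let $\bXi=\M S+\M K\in\mathcal C_s$ as above. For every symmetric $\M W$ there is a symmetric $\M Z\in\mathcal C_t$ with
\[
\|\M W-\M Z\|_F^2\le\Gamma\big(\|\M W-\M S\|_F^2+\kappa^{-1}\|\M K\|_F^2\big).
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem_round}]
We have $\|\M S\|_*\le\|\bXi\|_*\le R$, so for $t=2s$ we can take $\M Z=\M S$. For $t<2s$, put
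\[
\omega=\frac{2s-t}{t}\in(0,1],\qquad \delta=\frac{\Gamma-1}{\kappa}.
\]
Since $1\le\Gamma\le(\kappa+1)/2$, we have $0\le\delta<1/2$. Since $\Gamma\ge(\kappa+1)\omega/(1+\omega)$, we also have
\begin{align}
\omega(1-\delta)\le\Gamma/\kappa. \label{omega}
\end{align}

\emph{Shrinking.} Consider each pair $(x,y)=(\lambda_i^+(\M S),\lambda_{s+1-i}^-(\M S))$, $1\le i\le s$. Let $h=2\delta xy/(x+y)$, with $h=0$ if $x=y=0$, and put $x'=x-h$ and $y'=y-h$. Then $h\le\min(x,y)$ and $h^2\le\delta^2xy$, so
\[
x'y'=(1-2\delta)xy+h^2\le(1-\delta)^2xy.
\]
Form $\M S'$ from $\M S$ by replacing the eigenvalues $x,-y$ by $x',-y'$ in every pair. Then $\|\M S'\|_*\le R$. Summing over the pairs and using Lemma \ref{lem_pair} gives
\begin{align}
\|\M S-\M S'\|_F\le\delta\|\M K\|_F,\qquad 2\sum x'y'\le(1-\delta)^2\|\M K\|_F^2. \label{shrink}
\end{align}

\emph{Sampling.} We construct a random symmetric $\M Z\in\mathcal C_t$ with
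\begin{align}
\mathbb E\M Z=\M S',\qquad \mathbb E\|\M Z-\M S'\|_F^2\le2\omega\sum x'y'. \label{sample}
\end{align}
If $\rank(\M S')\le t$, take $\M Z=\M S'$. Otherwise let $\sigma_j$ be the absolute values of the nonzero eigenvalues of $\M S'$, and choose $\tau>0$ so that the numbers $\pi_j=\min(1,\sigma_j/\tau)$ sum to $t$. A vector with entries in $[0,1]$ and integer sum $t$ is a convex combination of $0/1$ vectors with sum $t$. So there is a random set of exactly $t$ indices that contains $j$ with probability $\pi_j$. Form $\M Z$ by dividing each selected eigenvalue by its $\pi_j$ and setting the others to zero.

Then $\mathbb E\M Z=\M S'$ and $\rank(\M Z)=t$. The indices with $\pi_j=1$ are always selected. Of the others, exactly $\sum_{\pi_j<1}\sigma_j/\tau$ are selected, and each receives absolute value $\tau$. Thus $\|\M Z\|_*=\|\M S'\|_*$ and $\M Z\in\mathcal C_t$.

The number $\pi_j$ minimizes $\sigma_j^2/p+\tau^2p$ over $p\in(0,1]$. Hence, for any $p_j\in(0,1]$ with $\sum_jp_j\le t$,
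\[
\mathbb E\|\M Z-\M S'\|_F^2=\sum_j\sigma_j^2(\pi_j^{-1}-1)\le\sum_j\sigma_j^2(p_j^{-1}-1).
\]
For the nonzero members of a pair, choose $p=x'/(x'+\omega y')$ and $p=y'/(y'+\omega x')$ respectively. The function $u\mapsto u/\{u+\omega(1-u)\}$ is concave on $[0,1]$, so these two values sum to at most $2/(1+\omega)=t/s$. The choice is therefore admissible. Each pair contributes $2\omega x'y'$ to the last sum, which proves \eqref{sample}.

\emph{Conclusion.} Let $w=\|\M W-\M S\|_F$ and $k=\|\M K\|_F$. By \eqref{shrink}, \eqref{sample}, the Cauchy--Schwarz inequality and \eqref{omega},
\begin{align*}
\mathbb E\|\M W-\M Z\|_F^2&\le(w+\delta k)^2+\omega(1-\delta)^2k^2\\
&\le(1+\kappa\delta)\Big(w^2+\frac{\delta k^2}{\kappa}\Big)+\frac{\Gamma(1-\delta)k^2}{\kappa}
=\Gamma\Big(w^2+\frac{k^2}{\kappa}\Big).
\end{align*}
Some realization of $\M Z$ satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
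Write $F=F_{\M Y}(\cdot,\bb)$ and $\M K=\bXi-\M S$. The data and covariates are symmetric, so $F(\bXi)=F(\bXi^\top)$. The lower bound on $b''$ gives
\begin{align}
F(\bXi)=\tfrac12\{F(\M S+\M K)+F(\M S-\M K)\}\ge F(\M S)+\frac{v}{2\kappa}\|\M K\|_F^2. \label{jensen}
\end{align}
Let $\M W=\M S-v^{-1}\nabla F(\M S)$. This matrix is symmetric, and $\bXi^+=\mathcal P_{(R,t)}(\M W)$. The upper bound on $b''$ gives, for every $\M Z$,
\[
F(\M Z)\le e+\frac v2\|\M W-\M Z\|_F^2,\qquad\text{where } e=F(\M S)-\frac v2\|\M W-\M S\|_F^2 .
\]
Taking $\M Z=\M W$ shows that $e\ge0$. Since $\bXi^+$ is a nearest point of $\mathcal C_t$ to $\M W$, Lemma \ref{lem_round} and $\Gamma\ge1$ yield
\[
F(\bXi^+)\le e+\frac{v\Gamma}2\big(\|\M W-\M S\|_F^2+\kappa^{-1}\|\M K\|_F^2\big)\le\Gamma\Big(F(\M S)+\frac v{2\kappa}\|\M K\|_F^2\Big).
\]
The result follows from \eqref{jensen}.
\end{proof}

For the statistical statements, let $\psi(x,y)=b(y)-b(x)-b'(x)(y-x)$, and let $\be^0$ be the matrix of true natural parameters. Then $D_{KL}(\be)=n^{-2}\sum_{ij}\psi(\eta^0_{ij},\eta_{ij})$. Since $b''$ is positive and continuous, for $x$ in a bounded set and all $y$,
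\begin{align}
\psi(x,y)\ge c\min(|x-y|^2,|x-y|). \label{growth}
\end{align}
Here and below, $c$ and $C$ are positive constants that may change from line to line.

\begin{lemma}\label{lem_unif}
Under B1--B3, uniformly over $\be=\bXi+\XB$ with $\|\bXi\|_*\le R$, we have $\|\bb\|_2\le C\{1+D_{KL}(\be)\}$ and
\[
\big|n^{-2}\{\ell(\be^0)-\ell(\be)\}-D_{KL}(\be)\big|\le O_P(n^{-1/2})\{1+D_{KL}(\be)\}.
\]
Consequently, maximizers in \eqref{free} and \eqref{sym} exist with probability tending to one, and each minimizes $D_{KL}$ over its feasible set up to $O_P(n^{-1/2})$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem_unif}]
Let $\|\cdot\|_1$ be the sum of the absolute entries. By B2,
\[
\|\XB\|_1\ge\|\XB\|_F^2/\|\XB\|_{\max}\ge cn^2\|\bb\|_2 \qquad(\bb\ne\M 0).
\]
Also $\|\bXi\|_1\le nR$ and $\|\be^0\|_1\le Cn^2$. Then \eqref{growth} gives $D_{KL}(\be)\ge c\|\bb\|_2-C$, which is the first claim.

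Next, $\ell(\be^0)-\ell(\be)=n^2D_{KL}(\be)-\tr\{(\M A-\M P)^\top(\be-\be^0)\}$. An $n\times n$ matrix with independent centered entries and bounded fourth moments has expected spectral norm $O(\sqrt n)$ \citep{Latala2005}. Applying this to the two triangles of $\M A-\M P$ gives
\[
|\tr\{(\M A-\M P)^\top\bXi\}|\le R\|\M A-\M P\|_2=O_P(n^{3/2}).
\]
By Chebyshev's inequality, the inner products of $\M A-\M P$ with $\be^0$ and with each $\M X_k$ are $O_P(n)$. This proves the second claim.

It follows that, with probability tending to one, $\ell\to-\infty$ as $\|\bb\|_2\to\infty$, uniformly in $\bXi$. So the maximizers exist. The minimum of $D_{KL}$ is $O(1)$ because $(\M 0,\M 0)$ is feasible. Comparing a maximizer of $\ell$ with a minimizer of $D_{KL}$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_est}]
The logistic variance is unimodal, so \eqref{varcond} implies the hypothesis of Theorem \ref{thm_upper}. That theorem with $\M Y=\M P$ bounds the minimum of $D_{KL}$ over the feasible set of \eqref{sym} by $\Gamma\inf_{\M Q}D_{KL}(\M Q)$. Now apply Lemma \ref{lem_unif}.
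\end{proof}

We next solve the quadratic problem that describes \eqref{gen} for small $\varepsilon$.

\begin{lemma}\label{lem_quad}
For an $N\times N$ matrix $\M Z$ partitioned by community, let
\[
q(\M Z)=\|\M Z_{11}-\M B_1\|_F^2+\|\M Z_{22}+\M B_2\|_F^2+\kappa^{-1}\big(\|\M Z_{12}\|_F^2+\|\M Z_{21}\|_F^2\big).
\]
The minimum of $q$ over symmetric matrices of rank at most $t$ is $T_t$. For $s\le d$, its minimum over all matrices of rank at most $s$ is $T_s-\Delta_s$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem_quad}]
Let $\M Z$ be symmetric with $k$ positive and at most $t-k$ negative eigenvalues. By interlacing, $\M Z_{11}$ has at most $k$ positive eigenvalues and $\M Z_{22}$ has at most $t-k$ negative ones. The Hoffman--Wielandt inequality gives
\[
q(\M Z)\ge\sum_{i>k}\mu_i^2+\sum_{i>t-k}\nu_i^2\ge T_t.
\]
A block diagonal truncation of $\M M$ attains this value.

Now let $\M Z$ be any matrix of rank at most $s$, and put $\alpha_i=\sigma_i(\M Z_{11})$ and $\gamma_i=\sigma_i(\M Z_{22})$. These vanish for $i>s$. By the polar decomposition, there is a block diagonal orthogonal matrix $\M O$ such that $\M Z'=\M O\M Z$ has symmetric diagonal blocks with $\M Z'_{11}\succeq0\succeq\M Z'_{22}$. By interlacing, the symmetric part of $\M Z'$ has $\lambda_i^+\ge\alpha_i$ and $\lambda_i^-\ge\gamma_i$. Its skew-symmetric part has squared norm $\frac12\|\M Z'_{12}-(\M Z'_{21})^\top\|_F^2$, which is at most $\|\M Z_{12}\|_F^2+\|\M Z_{21}\|_F^2$. So Lemma \ref{lem_pair} gives
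\[
\|\M Z_{12}\|_F^2+\|\M Z_{21}\|_F^2\ge2\sum_{i=1}^s\alpha_i\gamma_{s+1-i}.
\]
Applying Mirsky's inequality to the diagonal blocks of $\M Z$, we obtain
\begin{align}
q(\M Z)\ge\sum_{i>s}(\mu_i^2+\nu_i^2)+\sum_{i=1}^s\phi(\mu_i,\nu_{s+1-i}), \label{qlower}
\end{align}
where
\[
\phi(x,y)=\min_{\alpha,\gamma\ge0}\big\{(x-\alpha)^2+(y-\gamma)^2+2\alpha\gamma/\kappa\big\}.
\]
To attain \eqref{qlower}, take the minimizing $(\alpha,\gamma)$ for each $i\le s$. On the plane spanned by the eigenvectors for $\mu_i$ and $-\nu_{s+1-i}$, place the matrix
\[
\begin{pmatrix}\alpha&\sqrt{\alpha\gamma}\\-\sqrt{\alpha\gamma}&-\gamma\end{pmatrix},
\]
which has rank at most one. These planes are orthogonal, so the sum of the $s$ matrices gives equality.

The function defining $\phi$ is strictly convex because $\kappa>1$. Suppose $x\ge y$. The minimizer is $(x,0)$ if $\kappa y\le x$, and it is $\kappa(\kappa x-y,\ \kappa y-x)/(\kappa^2-1)$ otherwise. In both cases
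\[
\phi(x,y)=y^2-\frac{(\kappa y-x)_+^2}{\kappa^2-1}.
\]
Finally, $\mu_i-\nu_{s+1-i}$ is nonincreasing in $i$, so
\[
T_s=\min_{0\le k\le s}\Big(\sum_{i>k}\mu_i^2+\sum_{i>s-k}\nu_i^2\Big)=\sum_{i>s}(\mu_i^2+\nu_i^2)+\sum_{i=1}^s\min(\mu_i,\nu_{s+1-i})^2 .
\]
The right side of \eqref{qlower} is therefore $T_s-\Delta_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_two}]
\emph{Reduction to order $N$.} Averaging $\bXi$ over each pair of groups multiplies it on both sides by the same orthogonal projection. This preserves symmetry and does not increase the rank or the nuclear norm. The true parameters and the covariate are constant on these blocks. So if $\bar\be$ is the block average of $\be$, then
\begin{align}
D_{KL}(\be)-D_{KL}(\bar\be)=n^{-2}\sum_{ij}\psi(\bar\eta_{ij},\eta_{ij})\ge0. \label{average}
\end{align}
Minimizing $D_{KL}$ over either feasible set thus reduces to a problem for $N\times N$ matrices with nuclear norm at most $\rho N$, which does not depend on $n$. Call the two minima $u_s(\varepsilon)$ and $\check u_t(\varepsilon)$. Assumptions B1--B3 hold, so Lemma \ref{lem_unif} gives the convergence in probability.

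\emph{The limit $\varepsilon\to0$.} Let $\M X_0$ be the $N\times N$ version of the covariate. It has rank two, its range is spanned by the two community indicators, and $\|\M X_0\|_*=N\max(|\eta_0|,|\eta_1|)<\rho N$. Write a predictor of order $N$ as $\M X_0+\varepsilon\M Z$. By Taylor's theorem,
\[
\varepsilon^{-2}D_{KL}(\M X_0+\varepsilon\M Z)\longrightarrow c_0\,q(\M Z),
\]
uniformly for bounded $\M Z$. The minimizers in Lemma \ref{lem_quad} give feasible predictors for small $\varepsilon$. With the covariate we take effects $\varepsilon\M Z$ and coefficient $1$, and without it we take effects $\M X_0+\varepsilon\M Z$. This proves the upper bounds on both limits.

For the lower bounds, let $\M X_0+\varepsilon\M Z_\varepsilon$ be a minimizer. Its divergence is $O(\varepsilon^2)$, so $\M Z_\varepsilon$ is bounded by \eqref{growth}. Let $\M Z$ be a limit point as $\varepsilon\to0$, and let $\M\Pi$ be the orthogonal projection onto the kernel of $\M X_0$. This projection is block diagonal and $\M\Pi\M M\M\Pi=\M M$, so $q(\M Z)\ge q(\M\Pi\M Z\M\Pi)$. In problem \eqref{sym} the matrix $\M\Pi\M Z\M\Pi$ is symmetric. By Lemma \ref{lem_quad}, it remains to show that its rank is at most $s$ in problem \eqref{free} and at most $t$ in problem \eqref{sym}.

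With the covariate, $\varepsilon\M\Pi\M Z_\varepsilon\M\Pi$ is a compression of the effects matrix, and the rank bound is immediate. Without the covariate, the block of $\M X_0+\varepsilon\M Z_\varepsilon$ on the range of $\M X_0$ has a bounded inverse for small $\varepsilon$. Its Schur complement is $\varepsilon\M\Pi\M Z_\varepsilon\M\Pi+O(\varepsilon^2)$, and has rank two less than the whole matrix. Dividing by $\varepsilon$ and passing to the limit gives the rank bound.

\emph{Asymmetry.} If $\Delta_s>0$, then $u_s(\varepsilon)<\check u_s(\varepsilon)$ for all small $\varepsilon>0$. Fix such an $\varepsilon$. The gap in log-likelihood follows from Lemma \ref{lem_unif}. Let $\widehat\be$ be the predictor of a maximizer in \eqref{free}, and let $\bar\be$ be its block average. Then
\[
u_s(\varepsilon)\le D_{KL}(\bar\be)\le D_{KL}(\widehat\be)=u_s(\varepsilon)+o_P(1).
\]
The problem of order $N$ has compact sublevel sets, so $\bar\be$ approaches its set of minimizers. This set is compact and contains no symmetric matrix. Hence, for some $c'>0$ and with probability tending to one, the entries of $\bar\be$ are bounded by a constant and $|\bar\eta_{ij}-\bar\eta_{ji}|\ge c'$ on a whole block of $n^2/N^2$ pairs. By \eqref{average} and \eqref{growth}, $|\widehat\eta_{ij}-\bar\eta_{ij}|\le c'/4$ for all but $o_P(n^2)$ pairs. Since $b''$ is bounded below on bounded sets, $\|\widehat{\M P}_s-\widehat{\M P}_s^\top\|_F\ge cn$.
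\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_sharp}]
Take $1<\kappa'<\kappa$, and use \eqref{gen} with $\eta_1=0$ and $b''(\eta_0)=1/(4\kappa')$. Let $\M Q$ be the rank $s$ fit used for the upper bound in the preceding proof. Its predictor is within $O(\varepsilon)$ of $\eta_0$ or $\eta_1$ in every entry, so it satisfies \eqref{varcond} for small $\varepsilon$. Moreover, $\check u_t(\varepsilon)/D_{KL}(\M Q)\to T_t/(T_s-\Delta_s)$ as $\varepsilon\to0$.

For $d=s$ and $\mu_i=\nu_i=1$, we have $T_t=2s-t$ and $T_s-\Delta_s=2s/(\kappa'+1)$. The ratio is $(\kappa'+1)(1-t/(2s))$. For $d>t$, $\mu_i=1$ and $\nu_i=0$, the ratio is $(d-t)/(d-s)$. Letting $\kappa'\to\kappa$ in the first case and $d\to\infty$ in the second proves the first claim.

If $t<2\kappa s/(\kappa+1)$, the first ratio exceeds $1$ for $\kappa'$ close to $\kappa$. Lemma \ref{lem_unif} turns the gap in $D_{KL}$ into a gap of order $n^2$ in log-likelihood.
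\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_gauss}]
The family is Gaussian with fixed variance exactly when $b''$ is constant. In that case, apply Theorem \ref{thm_upper} to a maximizer, with $\kappa=1$ and $t=s$. Otherwise there are $\eta_0,\eta_1$ with $b''(\eta_1)>b''(\eta_0)$, and by continuity we may assume $|\eta_0|\ne|\eta_1|$. Apply Theorem \ref{thm_two} with all $\mu_i=\nu_i=1$.
\end{proof}

The last proof uses the Borsuk--Ulam theorem: a continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^p$ has a zero if $p<d$. \citet{Hatami2023} used this theorem to bound the rank of a sign pattern. We use it to bound the number of eigenvalues of each sign.

\begin{proof}[Proof of Theorem \ref{thm_sign}]
Choose unit vectors $\M z_1,\dots,\M z_L\in\mathbb R^d$, no two orthogonal, such that every unit vector makes an angle less than $\pi/4$ with one of them. A small perturbation of a $\pi/8$-net will do. Let $\M G$ be their Gram matrix, let $\M J$ be the matrix of ones, and put
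\[
\bXi_0=\begin{pmatrix}\M G&\M G\\-\M G&-\M G\end{pmatrix}-2\begin{pmatrix}\M 0&\M J\\ \M J&\M 0\end{pmatrix}.
\]
This matrix has rank at most $d+2$ and no zero entries. Its off-diagonal blocks are negative, so its sign pattern is symmetric. Replace each of its $2L$ indices by a group of $h\ge2d+1$ nodes, and set $A_{ij}=1$ where the corresponding entry of $\bXi_0$ is positive. Then $n=2Lh$, and the first property holds.

We first show that a symmetric matrix $\M H$ with the sign pattern of $\bXi_0$ has rank at least $2d$. For a unit vector $\M z$, define $\M w(\M z)\in\mathbb R^L$ by
\[
w_k(\M z)=\operatorname{sign}(\M z^\top\M z_k)\,\big(|\M z^\top\M z_k|-2^{-1/2}\big)_+ .
\]
This map is continuous, odd and nowhere zero. If $w_k$ and $w_l$ are nonzero, then $w_k\M z_k$ and $w_l\M z_l$ both make an angle less than $\pi/4$ with $\M z$, so $w_kw_lG_{kl}>0$. It follows that $\M w^\top\M H_{11}\M w>0$ for every $\M z$. The projection of $\M w(\M z)$ onto the positive eigenspace of $\M H_{11}$ is thus a continuous odd map with no zero, so that eigenspace has dimension at least $d$. In the same way, $\M H_{22}$ has at least $d$ negative eigenvalues. By interlacing, $\rank(\M H)\ge2d$.

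Now let $\bXi$ be a symmetric $n\times n$ matrix of rank at most $2d-1$, and select any $2d+1$ nodes from each group. Suppose that $\bXi$ has the correct sign on all pairs of distinct selected nodes. The $2d+1$ columns selected from group $k$ lie in a space of dimension at most $2d-1$, so they are affinely dependent. Hence there are probability vectors $\M p_k,\M p_k'$, with disjoint supports among those nodes, such that $\bXi\M p_k=\bXi\M p_k'$. Put $H_{kl}=\M p_k^\top\bXi\M p_l$. This matrix is symmetric and has rank at most $2d-1$. Since $H_{kl}=\M p_k^\top\bXi\M p_l'$ is an average over pairs of distinct selected nodes, even when $k=l$, it has the sign pattern of $\bXi_0$. This contradicts the preceding paragraph.

Every selection therefore contains a pair $i\ne j$ with $(2A_{ij}-1)\xi_{ij}\le0$. A uniformly random selection contains a given pair with probability at most $\{(2d+1)/h\}^2$. So there are at least $h^2/(2d+1)^2=c_dn^2$ such pairs, where $c_d=\{2L(2d+1)\}^{-2}$. Each contributes at most $-\log2$ to the logistic log-likelihood, and all other terms are negative. On the other hand, multiplying the matrix in the first property by a large constant makes the log-likelihood arbitrarily close to $0$.
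\end{proof}

\end{document}
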